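# Randomly Gated Static Feedback Achieves Almost Sure Leader-following Consensus over Jointly Connected Switching Networks for All Controllable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Static relative state feedback is known to achieve leader-following consensus over undirected jointly connected switching networks when the instability of the system matrix stays below a bound set by the network. This paper removes the bound by letting each follower turn its input on and off with a private coin. The feedback gain remains one constant matrix. For every controllable system and every undirected jointly connected network that has a dwell time and switches independently of the coins, a sufficiently high gain yields exponential consensus at any prescribed rate, almost surely. With one coin per link, the network may be directed. On undirected networks, link coins with a common clock need only a gain polynomial in the number of followers. For unknown periodic networks with a known bound on the period, a deterministic on-off pattern suffices. For general networks, no deterministic linear memoryless law with gains fixed in advance tolerates arbitrary instability, and almost sure convergence cannot be replaced by convergence in mean. The designs extend by duality to output-based distributed observers.

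## I. Introduction

In the leader-following consensus problem, a group of agents must track an autonomous leader using only information from their neighbors. The problem is hardest when the network is merely jointly connected. A follower may then never have a path to the leader at any single instant, while its tracking error grows with the unstable modes of the system matrix $A$.

Jointly connected networks were first studied for single integrators in [8]. References [11] and [13] treated general linear agents under conditions that require marginal stability. Reference [14] admitted exponentially unstable modes in the leaderless problem. Chen, Liu, and Huang [3] did so for the leader-following problem. Their main theorem states that, for controllable agents over undirected networks, a static gain exists if

$$\lambda_{\max}(A)<-\frac{\ln\delta}{T_c}. \tag{1}$$

Here $T_c$ bounds the length of the connectivity windows, and $\delta\in(0,1)$ bounds the norm of a product of projections over one window. Reference [9] found a similar limit for a distributed observer with commutative coupling. It obtained arbitrary rates when the network is recurrently strongly connected.

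Such limits have been overcome by exchanging additional information. The discrete-time observer of [10] attains any rate over jointly strongly connected networks by storing and transmitting the age of each estimate. In [15], the followers compute which agents are currently reachable from the leader and discard the other links. The convergence argument there uses instantaneous paths from the leader that exist for a positive fraction of the time.

This paper shows that no additional information is needed. We keep the static control law of [3] and multiply it by random zero-one gates that depend on neither the states nor the network. Condition (1) then disappears, any rate can be assigned, and directed networks are allowed if each link has its own gate. The convergence is almost sure. We prove that, among linear memoryless laws whose gains ignore the states and the network, it can be made neither deterministic nor in mean. We also give a polynomial bound on the gain for undirected networks, and deterministic gates for unknown periodic networks.

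The mechanism is as follows. With a probability that does not depend on the gain, each follower happens to stop listening just after it has acquired the leader's state. This event contracts all errors by a factor exponentially small in the gain parameter. Every other outcome expands them by at most a polynomial factor.

Several ingredients are borrowed. The splitting of a transition matrix into a projection and a fast part comes from [14] and [3]. The gain is that of Bass's method [1], and polynomial overshoot bounds are known from [4]. Absorption under random copying is the basic feature of the voter model [7], [2], and it appears for gossip algorithms in [12]. Reference [5] showed that random switching permits arbitrary almost sure decay rates for uncoupled systems. Random activations also occur in the observer of [6], which converges for sufficiently small step sizes.

Section II formulates the problem, Section III states the results, and Section IV contains the main proofs. Section V treats the dual problem, Section VI gives an example, and Section VII concludes. Two proofs are placed in the appendices.

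*Notation:* $\|\cdot\|$ is the Euclidean norm or its induced norm, $\otimes$ is the Kronecker product, and $\lambda_{\max}(A)$ is the largest real part of an eigenvalue of $A$. Probability and expectation are $\mathbb P$ and $\mathbb E$. For $y\in\mathbb R^N$, we set $y_0=0$.

## II. Problem Formulation

The leader and the followers are

$$\dot x_0=Ax_0,\qquad \dot x_i=Ax_i+Bu_i,\quad i=1,\dots,N,$$

with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$. The network is a switching graph $\bar{\mathcal G}_{\sigma(t)}$ on the nodes $0,\dots,N$. It is constant on each switching interval $[t_r,t_{r+1})$, where $t_0=0$ and $t_{r+1}-t_r\ge\tau>0$. It need not change at every $t_r$.

A *link* is one of the $N^2$ pairs $(j,i)$ with $i\ge1$ and $j\ne i$. We put $a_{ij}(t)=1$ if $(j,i)$ is an edge at time $t$, and $a_{ij}(t)=0$ otherwise. We consider linear memoryless laws

$$u_i=\sum_{j\neq i}a_{ij}(t)K_{ij}(t)(x_j-x_i). \tag{2}$$

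The gains are measurable and bounded by a deterministic constant. They may be random, but they are generated without reference to the states or to $\sigma$. The signal $\sigma$ is deterministic and unknown.

Our designs have the special form

$$u_i=K\sum_{j\ne i}\xi_{ij}(t)a_{ij}(t)(x_j-x_i), \tag{3}$$

where $K$ is constant and each *gate* $\xi_{ij}(t)$ equals $1$ (open) or $0$ (closed). Follower $i$ divides time into *slots* $[o_i+kh,\,o_i+(k+1)h)$, $k\in\mathbb Z$, with an arbitrary offset $o_i$. The followers have a *common clock* if all offsets vanish. Gates are constant on slots and are of two kinds.

- *Node gates:* $\xi_{ij}=\xi_i$, so follower $i$ tosses one coin per slot.
- *Link gates:* follower $i$ tosses one coin per slot for each link $(j,i)$.

The coins are independent, and each opens its gate with probability $q$. The law of [3] is the case $q=1$.

Let $\bar x$ stack the errors $\bar x_i=x_i-x_0$, and let $\Phi(t,s)$ be its transition matrix. Define $E_{ij}\in\mathbb R^{N\times N}$ by letting $E_{ij}y$ have $i$th entry $y_i-y_j$ and all other entries zero. Under (3),

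$$\dot{\bar x}=\big(I_N\otimes A-H(t)\otimes BK\big)\bar x,\qquad H(t)=\sum_{(j,i)}\xi_{ij}(t)a_{ij}(t)E_{ij}. \tag{4}$$

**Problem 1.** Given $\gamma>0$, find a control law for which there are $\theta\in(0,1]$ and $C_0$ such that

$$\mathbb E\,Z(s)^\theta\le C_0\quad\forall s\ge0,\qquad Z(s):=\sup_{t\ge s}e^{\gamma(t-s)}\|\Phi(t,s)\|. \tag{5}$$

Such a law is said to achieve *consensus at rate $\gamma$*.

**Remark 1.** Under (5), $Z(0)$ is almost surely finite, and $\|\bar x(t)\|\le Z(0)e^{-\gamma t}\|\bar x(0)\|$ for all times and all initial conditions. Moreover, $\mathbb P(Z(s)>z)\le C_0z^{-\theta}$ for every $s$. For a deterministic law, (5) is uniform exponential stability with rate $\gamma$.

The following assumptions are those of [3].

**Assumption 1.** $(A,B)$ is controllable.

**Assumption 2.** $a_{ij}(t)=a_{ji}(t)$ for all followers $i\ne j$ and all $t$.

**Assumption 3.** There are switching instants $0=t_{r_0}<t_{r_1}<\cdots$ with $t_{r_{k+1}}-t_{r_k}\le T_c$ such that, in the union graph over each *window* $[t_{r_k},t_{r_{k+1}})$, every follower is reachable from node $0$.

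## III. Statement of Main Results

For $\alpha>\|A\|$ and $\mu>0$, let

$$W_\alpha=\int_0^\infty e^{-2\alpha t}e^{-At}BB^Te^{-A^Tt}\,dt,\qquad K=\mu B^TW_\alpha^{-1}. \tag{6}$$

**Theorem 1.** Let Assumptions 1 and 3 hold, and fix $\gamma>0$, $q\in(0,1)$, and $h\in(0,\tau/2]$. There are $\mu^*$, depending only on $N$, and $\alpha^*$, depending only on $A,B,N,\tau,T_c,q,h,\gamma$, with the following property. For all $\mu\ge\mu^*$ and $\alpha\ge\alpha^*$, the law (3), (6) achieves consensus at rate $\gamma$

(i) with node gates, if Assumption 2 holds;

(ii) with link gates, whether or not Assumption 2 holds.

The constants in (5) depend on neither the switching signal nor the clock offsets.

**Remark 2.** Part (i) has the hypotheses of [3, Theorem 1] with (1) deleted. Since $q$ may be arbitrarily close to $1$, the followers need to pause for only an arbitrarily small fraction of the time. Part (ii) also applies to the ungated law when the links themselves suffer independent random outages in each slot.

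For laws of the form (2), the solvability conditions are now exact.

**Corollary 1.** Suppose $A$ is not Hurwitz. Some law (2) achieves consensus at some positive rate if and only if $(A,B)$ is stabilizable and Assumption 3 holds for some $T_c$ and some choice of the switching instants. In that case, a law (3) with link gates suffices.

The value of $\alpha^*$ in our proof is at least exponential in $N$. On undirected networks this can be avoided.

**Theorem 2.** Let Assumptions 1 to 3 hold. There are $c_*,C_*>0$, depending only on $A,B,\tau,T_c$, such that the following holds for all $N\ge1$ and $\gamma>0$. The law (3), (6), with link gates on a common clock and

$$q=c_*N^{-6},\qquad h=q\tau,\qquad \mu=1,\qquad \alpha\ge C_*N^8(1+\gamma),$$

achieves consensus at rate $\gamma$. Moreover, $\|K\|\le C_*\alpha^n$.

For periodic networks, the coins can be dispensed with.

**Theorem 3.** Let Assumption 1 hold, and fix $N,\tau,T_c,T_p,\gamma$. There are a constant $K$, deterministic periodic link gates on a common clock, and $C_0$ such that

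$$\|\Phi(t,s)\|\le C_0e^{-\gamma(t-s)},\qquad t\ge s\ge0,$$

for every switching graph that has dwell time $\tau$, satisfies Assumption 3, and is periodic with period at most $T_p$. For those graphs that also satisfy Assumption 2, node gates suffice.

For general networks, they cannot.

**Theorem 4.** Let $N\ge2$, $\theta\in(0,1]$, and $\theta\lambda_{\max}(A)T_c>\ln3$. For every law (2), there is a switching graph with $\tau=T_c/2$, satisfying Assumptions 2 and 3, for which

$$\sup_{t\ge0}\mathbb E\|\Phi(t,0)\|^\theta=\infty.$$

**Remark 3.** Take $\theta=1$ and $\lambda_{\max}(A)>(\ln3)/T_c$. Every deterministic law (2), even with time-varying and link-dependent gains, then has an unbounded error trajectory on some such network. Every random law (2) has a trajectory with unbounded mean error. Thus the randomness in Theorem 1 and the small exponent in (5) are both unavoidable within this class.

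## IV. Proof of Main Results

### A. Solution of Linear Switched System (4)

Given $T>0$, call $[kT,(k+1)T]$ the $k$th *block*, and put

$$G_k=e^{\gamma T}\|\Phi((k+1)T,kT)\|.$$

**Lemma 1.** Suppose there are $\theta\in(0,1]$, $\rho<1$, and independent random variables $Y_k\ge G_k^\theta$ with $\mathbb EY_k\le\rho$. Then (5) holds.

*Proof:* Let $f$ bound the norm of the coefficient matrix in (4), and let $k_0=\lceil s/T\rceil$. Any interval $[s,t]$ consists of consecutive whole blocks starting with block $k_0$, together with at most two pieces of length at most $T$. Hence

$$Z(s)^\theta\le e^{2(f+\gamma)T}\sum_{k\ge k_0}\ \prod_{r=k_0}^{k-1}Y_r.$$

The right-hand side has expectation at most $e^{2(f+\gamma)T}/(1-\rho)$. $\square$

### B. Design of Feedback Gain Matrix $K$

**Lemma 2.** Under Assumption 1, there are $\alpha_0,c\ge1$, depending only on $(A,B)$, such that for $\alpha\ge\alpha_0$ the matrix $W=W_\alpha$ is positive definite and

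$$\|W^{1/2}\|\,\|W^{-1/2}\|\le c\alpha^{n-1},\qquad \|B^TW^{-1}\|\le c\alpha^n. \tag{7}$$

Moreover, $\tilde A=W^{-1/2}AW^{1/2}$ and $Q=W^{-1/2}BB^TW^{-1/2}$ satisfy

$$\tilde A+\tilde A^T=Q-2\alpha I,\qquad 0\le Q\le3n\alpha I. \tag{8}$$

*Proof:* Let $\alpha\ge\max\{1,2\|A\|\}$. Then $\|W\|\le\|B\|^2/\alpha$. For a unit vector $v$,

$$v^TWv\ge\frac{e^{-2}}{\alpha}\int_0^1\big\|B^Te^{-A^Ts/\alpha}v\big\|^2ds.$$

Uniformly in $s\in[0,1]$ and $v$,

$$B^Te^{-A^Ts/\alpha}v=\sum_{k=0}^{n-1}\frac{(-s)^k}{k!\,\alpha^k}B^T(A^T)^kv+O(\alpha^{-n}).$$

By controllability, some coefficient of this polynomial has norm at least a fixed positive multiple of $\alpha^{1-n}$. All norms on polynomials of degree less than $n$ are equivalent. Hence $W\ge c'\alpha^{1-2n}I$ for some $c'>0$ and all large $\alpha$, which gives the first bound in (7).

Integrating the derivative of the integrand in (6) gives $AW+WA^T+2\alpha W=BB^T$. This is the identity in (8). Taking traces gives $\operatorname{tr}Q=2\operatorname{tr}A+2n\alpha\le3n\alpha$. Finally, $\|B^TW^{-1}\|\le\|Q\|^{1/2}\|W^{-1/2}\|=O(\alpha^n)$. $\square$

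In the coordinates $(I_N\otimes W^{-1/2})\bar x$, system (4) has the coefficient matrix

$$I_N\otimes\tilde A-\mu H(t)\otimes Q. \tag{9}$$

The matrix $H(t)$ belongs to the finite set $\mathfrak H$ of sums $\sum b_{ij}E_{ij}$ with $b_{ij}\in\{0,1\}$. It need not be symmetric, even under Assumption 2.

**Lemma 3.** For each $H\in\mathfrak H$, the limit $P_H=\lim_{t\to\infty}e^{-Ht}$ exists and $HP_H=0$. Under Assumption 1, there are $\mu^*,c_1>0$, depending only on $N$, such that

$$\big\|e^{(I_N\otimes A-H\otimes BK)t}-P_H\otimes e^{At}\big\|\le c_1c\,\alpha^{n-1}e^{-\alpha t} \tag{10}$$

for all $H\in\mathfrak H$, $t\ge0$, $\mu\ge\mu^*$, and $\alpha\ge\alpha_0$.

*Proof:* By Gershgorin's theorem, the nonzero eigenvalues of $H$ have positive real parts. The matrix $-H$ has nonnegative off-diagonal entries and nonpositive row sums, so $e^{-Ht}$ is substochastic. A zero eigenvalue of $H$ is therefore semisimple. Thus

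$$H=U\operatorname{diag}(0,H_+)U^{-1},\qquad P_H=U\operatorname{diag}(I,0)U^{-1},$$

where $U$ is real, $-H_+$ is Hurwitz, and either block may be absent.

In the basis $U\otimes I_n$, the difference in (10) has the single nonzero block $e^{(I\otimes A-H_+\otimes BK)t}$. Let $X>0$ solve $H_+^TX+XH_+=I$. Along $\dot y=(I\otimes\tilde A-\mu H_+\otimes Q)y$, the function $V=y^T(X\otimes I)y$ satisfies, by (8),

$$\dot V=-2\alpha V+y^T\big((X-\mu I)\otimes Q\big)y\le-2\alpha V$$

whenever $\mu\ge\|X\|$. Returning to the original coordinates by (7), and maximizing the constants over $\mathfrak H$, proves (10). $\square$

### C. Proof of Theorem 1

Let $T$ be the least multiple of $h$ with $T\ge(N+1)T_c+2h$. A *schedule* for block $k$ is a sequence $(j_l,i_l,J_l)$, $l=1,\dots,N$, with the following properties.

1. $i_1,\dots,i_N$ is an ordering of the followers, and $j_l\in\mathcal I_{l-1}$, where $\mathcal I_l:=\{0,i_1,\dots,i_l\}$.
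2. $J_l$ is a slot of follower $i_l$ on which the graph is constant and contains the edge $(j_l,i_l)$.
3. $J_1,\dots,J_N$ are disjoint, occur in this order, and lie in $[kT+h,(k+1)T-h]$.

Under Assumption 3, every block has a schedule. Indeed, the interval in item 3 contains $N$ consecutive windows. In the $l$th of them, some edge $(j_l,i_l)$ leads from $\mathcal I_{l-1}$ to its complement. This edge is present throughout a switching interval of that window. The interval has length at least $2h$, so it contains a slot of $i_l$.

Let $d_l$ be the right endpoint of $J_l$, and let $J$ be the half-open interval from the start of $J_1$ to $d_N$. We say that the gates *follow* the schedule if the following holds on $J$ for every $l$.

- For node gates, $\xi_{i_l}(t)=1$ exactly when $t<d_l$.
- For link gates, $\xi_{i_lj_l}(t)=1$ exactly when $t<d_l$, and the other gates of $i_l$ are closed.

Since $d_l$ is a slot boundary of $i_l$, this is a consistent prescription of at most $N^2T/h$ coins. All of them belong to slots contained in the block. Its probability is therefore at least

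$$p:=\min\{q,1-q\}^{N^2T/h}, \tag{11}$$

which does not depend on $\alpha$.

**Lemma 4.** In either case of Theorem 1, there are $c_2\ge e$ and $\nu\ge1$, independent of $\alpha$, $\mu$, $\sigma$, and the offsets, with the following property. Let $\mu\ge\mu^*$, $\alpha\ge\alpha_0$, and $M=e^{\gamma T}(c_2\alpha^{n-1})^\nu$. Then $G_k\le M$ for all gate values. If the gates follow a schedule for block $k$, then

$$G_k\le NM^{2N+1}e^{-\alpha h}. \tag{12}$$

*Proof:* We divide the proof into three steps.

**Step 1: A bound for all gate values.** Switching instants and slot boundaries cut a block into at most $\nu=\lceil T/\tau\rceil+NT/h+1$ intervals on which $H(t)$ is constant. Let

$$c_2=e+c_1c+e^{\|A\|T}\max_{H\in\mathfrak H}\|P_H\|.$$

By (10), the transition matrix over any part of one such interval has norm at most $c_2\alpha^{n-1}$. Hence $\|\Phi(t,s)\|\le e^{-\gamma T}M$ whenever $s\le t$ lie in one block. In particular, $G_k\le M$.

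**Step 2: The effect of one scheduled slot.** Suppose the gates follow a schedule. Then $H(t)$ equals a constant $H_l$ on $J_l$. We claim that if $y\in\mathbb R^N$ vanishes on $\mathcal I_{l-1}$, then $z=P_{H_l}y$ vanishes on $\mathcal I_l$.

The rows of $H_l$ indexed by $i_1,\dots,i_{l-1}$ are zero, so $z$ vanishes on $\mathcal I_{l-1}$. Also, $H_lz=0$. For link gates, row $i_l$ of this equation reads $z_{i_l}=z_{j_l}=0$. For node gates, all followers outside $\mathcal I_{l-1}$ are open, and Assumption 2 gives

$$0=z^TH_lz=\frac12\sum_{\substack{i,j\notin\mathcal I_{l-1}\\ i\neq j}}a_{ij}(z_i-z_j)^2+\sum_{i\notin\mathcal I_{l-1}}\ \sum_{j\in\mathcal I_{l-1}}a_{ij}z_i^2\ \ge\ z_{i_l}^2.$$

This proves the claim.

**Step 3: The product over the block.** Write

$$\Phi((k+1)T,kT)=F_N\Phi_NF_{N-1}\cdots F_1\Phi_1F_0,$$

where $\Phi_l$ is the transition matrix over $J_l$ and the $F_l$ cover the remaining intervals. Let

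$$\mathcal V_l=\{\bar x:\bar x_{i_1}=\cdots=\bar x_{i_l}=0\},\qquad \Psi_l=P_{H_l}\otimes e^{Ah}.$$

Then $\mathcal V_0=\mathbb R^{Nn}$ and $\mathcal V_N=\{0\}$. By Step 2, $\Psi_l\mathcal V_{l-1}\subseteq\mathcal V_l$. For $1\le l<N$, the followers $i_1,\dots,i_l$ have zero input between $J_l$ and $J_{l+1}$, so $F_l\mathcal V_l\subseteq\mathcal V_l$. Therefore

$$F_N\Psi_NF_{N-1}\cdots F_1\Psi_1F_0=0.$$

Now replace the $\Phi_l$ by the $\Psi_l$ one at a time. All factors have norm at most $M$, and (10) gives $\|\Phi_l-\Psi_l\|\le e^{-\gamma T}Me^{-\alpha h}$. Summing the $N$ differences yields (12). $\square$

*Proof of Theorem 1:* Fix one schedule for each block, and let $S_k$ be the event that the gates follow the schedule of block $k$. These events involve disjoint sets of coins, so they are independent. By (11), $\mathbb P(S_k)\ge p$. Put

$$\theta=\frac{\ln(1+p/2)}{\ln M}\in(0,1).$$

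Since $\ln M$ grows at most logarithmically in $\alpha$, there is $\alpha^*\ge\alpha_0$ such that

$$\alpha h\ge\ln N+\Big(2N+1+\frac{\ln4}{\ln(1+p/2)}\Big)\ln M\qquad\forall\alpha\ge\alpha^*.$$

For such $\alpha$, Lemma 4 gives $G_k^\theta\le Y_k$, where $Y_k=1/4$ on $S_k$ and $Y_k=1+p/2$ otherwise. Moreover,

$$\mathbb EY_k\le\frac p4+(1-p)\Big(1+\frac p2\Big)\le1-\frac p4.$$

Lemma 1 now gives (5). None of the constants depends on $\sigma$ or on the offsets. $\square$

**Remark 4.** Assumption 2 cannot be dropped from part (i). Take $N=2$, $A=a$, $B=1$, and $K\ge0$, and alternate the edge sets $\{(0,1),(2,1)\}$ and $\{(1,2)\}$ with period $T_c$. Let $z=e^{-at}\bar x$ start with positive entries. Under any node gates, $z_1$ moves toward $z_2/2$ in the first phase, and $z_2$ moves toward $z_1$ in the second. Thus $\min\{z_1,z_2\}$ loses at most a factor $2$ per period, and the error diverges if $aT_c>\ln2$.

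Corollary 1 and Theorem 2 are proved in Appendices A and B.

### D. Proof of Theorem 3

Take $h=\tau/2$, $q=1/2$, and a common clock, with $T$ and $p$ as above. Consider a stretch of $R$ consecutive blocks. Its *record* lists, for each slot, whether the graph is constant on that slot and, if so, which graph it is. The record determines the schedules of the $R$ blocks.

We first count the records of the switching graphs in the theorem. Constant graphs give boundedly many. Measure time from the start of the stretch. A nonconstant periodic graph is then specified by its period $T'\in[\tau,T_p]$, its discontinuities $s_1,\dots,s_d\in(0,T']$, and a list of $d$ graphs, where $d\le T_p/\tau$. Given the list, the record is determined by the signs of

$$s_a+bT'-rh,\qquad 1\le a\le d,\quad 0\le b\le RT/\tau,\quad 0\le r\le RT/h,$$

with $b$ and $r$ integers. These are $O(R^2)$ affine functions of $d+1$ variables. An arrangement of $\ell$ hyperplanes in $\mathbb R^{d+1}$ has $O(\ell^{d+1})$ faces. Hence the number of records is bounded by a polynomial in $R$.

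For each record, fix one schedule in each block. Random gates follow none of these $R$ schedules with probability at most $(1-p)^R$. For large $R$, the union bound therefore yields one gate pattern that follows at least one schedule of every record. Neither $R$ nor this pattern depends on $\alpha$.

Repeat the pattern with period $RT$, and take $\mu=\mu^*$. By Lemma 4,

$$e^{\gamma RT}\|\Phi((k+1)RT,kRT)\|\le NM^{R+2N}e^{-\alpha h}.$$

The right-hand side is at most $1$ for large $\alpha$. Since the coefficient matrix in (4) is bounded, the theorem follows. $\square$

### E. Proof of Theorem 4

To each word $w\in\{1,2,3\}^{\mathbb N}$ we associate a switching graph. In the first half of $[kT_c,(k+1)T_c)$, the leader is linked to followers $3,\dots,N$. It is also linked to follower 1, follower 2, or both, according as $w_k=1$, $2$, or $3$. In the second half, the only edges are $(1,2)$ and $(2,1)$. Assumptions 2 and 3 hold, and the errors of followers 1 and 2 form a closed subsystem.

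Fix a realization of the gains, and put $\Lambda=e^{AT_c/2}$. In a given period, the three possible transition matrices of this subsystem over the first half have the form

$$\operatorname{diag}(\Theta_1,\Lambda),\qquad\operatorname{diag}(\Lambda,\Theta_2),\qquad\operatorname{diag}(\Theta_1,\Theta_2).$$

The first plus the second minus the third equals $\operatorname{diag}(\Lambda,\Lambda)$. The transition matrix over the second half does not depend on $w$, and it maps $(v,v)$ to $(\Lambda v,\Lambda v)$.

Consider any $k$ consecutive periods, and let $X_w$, $w\in\{1,2,3\}^k$, be the transition matrices of the subsystem over them. Expanding the product of the signed combinations above gives

$$\sum_w\pm X_w\begin{bmatrix}v\\v\end{bmatrix}=\begin{bmatrix}e^{AkT_c}v\\e^{AkT_c}v\end{bmatrix}\qquad\forall v.$$

Thus $\sum_w\|X_w\|\ge e^{\lambda_{\max}(A)kT_c}$ for every realization. Since $x\mapsto x^\theta$ is subadditive, some word satisfies

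$$\mathbb E\|X_w\|^\theta\ge\big(e^{\theta\lambda_{\max}(A)T_c}/3\big)^k.$$

This tends to infinity with $k$.

The gains are bounded, so the inverse of the transition matrix over any fixed initial interval has a deterministic bound. Hence every finite word has a finite extension at whose end $\mathbb E\|\Phi(t,0)\|^\theta$ exceeds any given number. Successive extensions produce the required infinite word. $\square$

## V. Dual Problem

Suppose the leader has the output $y_0=Cx_0$. With $\eta_0=x_0$, consider the gated version of the output-based distributed observer of [3]:

$$\dot\eta_i=A\eta_i+LC\sum_{j\ne i}\xi_{ij}(t)a_{ij}(t)(\eta_j-\eta_i),\qquad i=1,\dots,N. \tag{13}$$

Let $W_o$ be the Gramian in (6) for the pair $(A^T,C^T)$, and let $L=\mu W_o^{-1}C^T$.

**Theorem 5.** Replace Assumption 1 by the observability of $(C,A)$, and replace $B$ and $K$ by $C$ and $L$. Then Theorems 1, 2, and 3 hold, each under its own network assumptions, for the estimation errors $\eta_i-x_0$ of (13).

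*Proof:* The errors obey (4) with $LC$ in place of $BK$. After multiplication of the error by $I_N\otimes W_o^{1/2}$, the coefficient matrix becomes (9) with

$$\tilde A=W_o^{1/2}AW_o^{-1/2},\qquad Q=W_o^{-1/2}C^TCW_o^{-1/2}.$$

Lemma 2, applied to $(A^T,C^T)$, gives (7) and (8) for these matrices. The proofs of Lemmas 3 and 4 and of Theorems 1 to 3 use the gain only through (7) to (9). $\square$

## VI. Example

Take $N=2$, $A=a>0$, $B=1$, and $T_c=1$. In the first half of each period, the only edge is $(0,1)$. In the second half, the only edges are $(1,2)$ and $(2,1)$. Follower 2 never has an instantaneous path from the leader.

The projections of [3] are $\operatorname{diag}(0,1)$ and the matrix with all entries $1/2$. Hence $\delta=1/\sqrt2$, and (1) requires $a<\frac12\ln2$.

No ungated constant gain works when $a\ge\ln2$. For $K\ge0$, the matrix $\Phi(1,0)$ is nonnegative and has $(2,2)$ entry $e^a(1+e^{-K})/2>1$. For $K<0$, its determinant $e^{2a-3K/2}$ exceeds $1$.

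Now use node gates on a common clock, with $h=1/4$, $q=1/2$, and $K>0$. The maximum norm of $z=e^{-at}\bar x$ never increases. In each period, with probability $1/8$, follower 1 is open in the second slot and closed in the third, while follower 2 is open in the third. With $\epsilon=e^{-K/4}$, these two slots multiply $z$ by

$$\begin{bmatrix}1&0\\1-\epsilon&\epsilon\end{bmatrix}\begin{bmatrix}\epsilon&0\\0&1\end{bmatrix},$$

whose row sums are at most $2\epsilon$. By the strong law of large numbers, almost surely

$$\limsup_{t\to\infty}\frac1t\ln\|\Phi(t,0)\|\le a+\frac{\ln2}{8}-\frac K{32}.$$

Thus any $K>32a+4\ln2$ yields almost sure exponential consensus. For $a=10$ and $K=400$, the decay rate exceeds $2.4$.

## VII. Conclusions

Random gating removes the instability bound for static leader-following consensus of controllable linear systems over jointly connected networks with a dwell time. It permits any almost sure rate, and link gates extend the result to directed networks. The guarantee requires the switching to be independent of the coins, and Theorem 4 shows that rare large transients cannot be excluded within the class (2). We have not optimized the gains, and the least gain needed as a function of $N$ remains open.

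## Appendix A: Proof of Corollary 1

*Necessity.* Suppose (5) holds. If $(A,B)$ is not stabilizable, there is $w\ne0$ with $w^*B=0$ and $w^*A=\lambda w^*$, where $\operatorname{Re}\lambda\ge0$. Then $w^*\bar x_i(t)=e^{\lambda t}w^*\bar x_i(0)$, which contradicts (5).

Next, choose $T'$ with $C_0e^{-\theta\gamma T'}<1$. Suppose a nonempty set of followers receives no edge from outside during $[s,s+T')$. Let $v$ be an eigenvector of $A$ whose eigenvalue has nonnegative real part. Give these followers the common, possibly complex, error $v$ at time $s$, and give the others zero error. The inputs within the set vanish on this interval. Hence $\|\Phi(s+T',s)\|\ge1$ for every realization, which again contradicts (5).

Thus every follower is reachable from node $0$ in the union graph over every interval of length $T'$. Insert switching instants so that all gaps lie in $[\tau,2\tau]$. Assumption 3 then holds with $T_c=T'+2\tau$.

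*Sufficiency.* In Kalman coordinates,

$$A=\begin{bmatrix}A_c&A_{12}\\0&A_u\end{bmatrix},\qquad B=\begin{bmatrix}B_c\\0\end{bmatrix},$$

where $(A_c,B_c)$ is controllable and $\|e^{A_ut}\|=O(e^{-2\gamma t})$ for some $\gamma>0$. Take $K=[K_c\ \ 0]$, with $K_c$ given by Theorem 1(ii) for the rate $\gamma$. Let $Z_c(s)\ge1$ be the quantity in (5) for $(A_c,B_c,K_c)$. Variation of constants gives

$$Z(s)\le c'\Big(Z_c(s)+\int_s^\infty e^{-\gamma(r-s)}Z_c(r)\,dr\Big).$$

Since the coefficients are bounded, $Z_c(r)\le c''Z_c(r')$ whenever $r\le r'\le r+1$. Here $c'$ and $c''$ are deterministic. Hence $Z(s)$ is at most a constant multiple of $\sum_{k\ge0}e^{-\gamma k}Z_c(s+k)$. Raising this to the power $\theta\le1$ and taking expectations proves (5). $\square$

## Appendix B: Proof of Theorem 2

Let $R=\lceil(10N^2+1)T_c/h\rceil$ and $T=Rh$. Take $c_*$ so small that

$$\zeta:=e^{40n}N^2q\le1/4.$$

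Since $h\le\tau\le T_c$, we have $T\le12N^2T_c$. Each block consists of $R$ slots and contains $10N^2$ whole windows. The $G_k$ are independent, so by Lemma 1 it suffices to bound $\mathbb EG_k^\theta$ uniformly in $k$. Fix a block.

**Step 1: Bad slots are rare.** Call a slot *clean* if it lies in one switching interval. At most $2T/\tau$ slots of the block are not clean. Call a slot *bad* if at least two gates are open in it, or if it is not clean and some gate is open. Let $D$ be the total number of open gates in bad slots.

The probability that exactly $\ell$ gates are open in a slot is at most $(N^2q)^\ell/\ell!$. A clean slot therefore contributes a factor of at most $1+\zeta^2$ to $\mathbb Ee^{40nD}$, and any other slot contributes at most $1+2\zeta$. Hence

$$\mathbb Ee^{40nD}\le\exp\big(R\zeta^2+4\zeta T/\tau\big)\le\exp\big(60e^{80n}c_*T_c/\tau\big).$$

Fix $c_*$ so that this is at most $17/16$. Then also $\mathbb P(D>0)\le1/16$.

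**Step 2: An auxiliary voter process.** At the start of the block, only the leader is marked. Suppose exactly one gate is open in a clean slot, and its link $(j,i)$ is an edge. Then $i$ takes the status of $j$, marked or unmarked. In all other slots nothing changes. Once all followers are marked, they stay marked.

Let $X$ be the number of marked followers. A given gate is the only open one with probability $q'=q(1-q)^{N^2-1}\ge q/2$. In a clean slot, let $b$ count the undirected edges between marked and unmarked followers, and let $b_0$ count the edges from the leader to unmarked followers. By Assumption 2, $X$ increases by one with probability $q'(b+b_0)$ and decreases by one with probability $q'b$.

Consequently, $X^2$ minus the number of changes so far has conditional mean increment $2Xq'b_0\ge0$. The expected number of changes in the block is thus at most $N^2$.

Suppose some follower is unmarked at the start of a window. By Assumption 3, an edge from a then marked node to a then unmarked node is present on a switching interval of that window. This interval contains at least $1/q-2\ge1/(2q)$ clean slots. If the gate of this edge is the only open one in any of them, a change occurs then or has already occurred in the window. The conditional probability of a change in the window is therefore at least

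$$1-(1-q/2)^{1/(2q)}\ge1-e^{-1/4}>1/5.$$

Summing over the $10N^2$ windows gives

$$N^2\ge2N^2\,\mathbb P(\text{some follower is unmarked at the end of the block}).$$

Let $S$ be the event that all followers end up marked and $D=0$. Then $\mathbb P(S)\ge1/2-1/16=7/16$.

**Step 3: Transition estimates.** Put

$$\epsilon=2c\alpha^{n-1}e^{-\alpha h},\qquad \hat M=\sqrt N\,e^{(\gamma+\|A\|)T+1}.$$

For $C_*\ge\alpha_0$ sufficiently large, $\alpha\ge C_*N^8(1+\gamma)$ implies

$$\alpha h\ge40\ln\hat M,\qquad 2\sqrt N\,Rc\,\alpha^{n-1}\le e^{\alpha h/2}. \tag{14}$$

The first inequality holds because $\alpha h\ge c_*\tau C_*N^2(1+\gamma)$ and $\ln\hat M=O(N^2(1+\gamma))$. For the second, $N\le\alpha^{1/8}$ shows that its left-hand side is $O(\alpha^{n+1})$, while $\alpha h\ge c_*\tau\alpha^{1/4}$. The implied constants depend only on $A,B,\tau,T_c$. In particular, $R\epsilon\le e^{-\alpha h/2}\le1$.

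We estimate single slots in the norm $\max_i\|\bar x_i\|$. Its induced norm differs from the Euclidean one by a factor of at most $\sqrt N$.

In a slot that is not bad, $H(t)$ is a constant $H$ equal to $0$ or to one $E_{ij}$. Since $H^2=H$, the transition matrix is

$$(I_N-H)\otimes e^{Ah}+H\otimes e^{(A-BK)h}. \tag{15}$$

The first term has norm at most $e^{\|A\|h}$. By (8), the symmetric part of $\tilde A-Q$ is at most $-\alpha I$. By (7), the second term therefore has norm at most $\epsilon$.

In a bad slot with $\ell\ge1$ open gates, $\|H(t)\|\le2\ell$. By (8), the symmetric part of (9) is at most $3n\alpha(1+2\ell)I$. By (7) and (14), the transition matrix has norm at most

$$\sqrt N\,c\,\alpha^{n-1}e^{3n\alpha h(1+2\ell)}\le e^{10n\alpha h\ell}.$$

Multiplying over the slots and using $(1+\epsilon)^R\le e$, we obtain $G_k\le\hat Me^{10n\alpha hD}$.

The matrix $I_N-E_{ij}$ replaces $y_i$ by $y_j$, just as the marks are updated. Hence, when $D=0$, the product of the first terms in (15) has zero rows at all marked followers. On $S$, this product is zero. Replacing the factors one at a time then gives $G_k\le\hat MR\epsilon\le\hat Me^{-\alpha h/2}$ on $S$.

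**Step 4: The moment bound.** Take $\theta=4/(\alpha h)$. By (14), $\theta\le1/10$ and $\hat M^\theta\le e^{1/10}$. Step 3 gives

$$G_k^\theta\le e^{1/10}\big(e^{40nD}-(1-e^{-2})\mathbf 1_S\big).$$

By Steps 1 and 2,

$$\mathbb EG_k^\theta\le e^{1/10}\Big(\frac{17}{16}-\frac7{16}(1-e^{-2})\Big)<0.8.$$

Lemma 1 yields (5), and the bound on $\|K\|$ follows from (7) after enlarging $C_*$. $\square$

## References

[1] E. S. Armstrong, "An extension of Bass' algorithm for stabilizing linear continuous constant systems," *IEEE Transactions on Automatic Control*, vol. 20, no. 1, pp. 153–154, 1975.

[2] P. Berenbrink, G. Giakkoupis, A.-M. Kermarrec, and F. Mallmann-Trenn, "Bounds on the voter model in dynamic networks," arXiv:1603.01895, 2016.

[3] Y. Chen, T. Liu, and J. Huang, "Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems," arXiv:2602.07975, 2026.

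[4] D. Cheng, L. Guo, Y. Lin, and Y. Wang, "A note on overshoot estimation in pole placements," *Journal of Control Theory and Applications*, vol. 2, no. 2, pp. 161–164, 2004.

[5] F. Colonius and G. Mazanti, "Decay rates for stabilization of linear continuous-time systems with random switching," arXiv:1511.06461, 2015.

[6] Y. J. Do and J. G. Lee, "A distributed observer with random agent activations over random communication networks," arXiv:2611.11392, 2026.

[7] R. A. Holley and T. M. Liggett, "Ergodic theorems for weakly interacting infinite systems and the voter model," *Annals of Probability*, vol. 3, no. 4, pp. 643–663, 1975.

[8] A. Jadbabaie, J. Lin, and A. S. Morse, "Coordination of groups of mobile autonomous agents using nearest neighbor rules," *IEEE Transactions on Automatic Control*, vol. 48, no. 6, pp. 988–1001, 2003.

[9] S. Koo, J. G. Lee, and H. Shim, "On stability of a distributed observer over switching networks: The case of commutative coupling," arXiv:2609.26065, 2026.

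[10] A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram, "Distributed state estimation over time-varying graphs: Exploiting the age-of-information," arXiv:2001.07006, 2020.

[11] W. Ni and D. Cheng, "Leader-following consensus of multi-agent systems under fixed and switching topologies," *Systems & Control Letters*, vol. 59, no. 3, pp. 209–217, 2010.

[12] G. Shi, A. Proutiere, M. Johansson, and K. H. Johansson, "Randomized consensus with attractive and repulsive links," arXiv:1309.2574, 2013.

[13] Y. Su and J. Huang, "Stability of a class of linear switching systems with applications to two consensus problems," *IEEE Transactions on Automatic Control*, vol. 57, no. 6, pp. 1420–1430, 2012.

[14] X. Wang, J. Zhu, and J. Feng, "A new characteristic of switching topology and synchronization of linear multiagent systems," *IEEE Transactions on Automatic Control*, vol. 64, no. 7, pp. 2697–2711, 2019.

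[15] H. Xu, B. Wang, S. Liu, C. Shen, X. Meng, and G. Wen, "A network transformation mapping approach to synchronization of multi-agent systems with disconnected switching topologies," arXiv:2604.23203, 2026.
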